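\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\pos}{\mathrm{pos}}

\title{A Classification of Skeletons for Reachability\\ in Coloured Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{skeleton} of a uniform coloured Petri net is the place/transition net that remains when colours are forgotten.
We fix a skeleton, including its initial marking, and ask how hard reachability is for the coloured nets that have this skeleton.
Targets are Boolean combinations of linear inequalities that may distinguish colours.
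For finite colour domains with explicitly listed firing modes, we prove a dichotomy.
Either all these nets have semilinear reachability sets and the problem is in NP, or they simulate every vector addition system and the problem is Ackermann-complete.
Deciding which case applies is EXPSPACE-complete.
We then consider tokens that carry a tag and a tuple over a domain of unspecified size, with targets that count tags.
If guards compare values by order, reachability is decidable exactly if the processes of the skeleton have bounded treewidth.
If guards only test equality, we also determine the exact border of decidability. It lies strictly between the other two.
All criteria are decidable.
\end{abstract}

\section{Introduction}

Coloured Petri nets are usually verified through their unfolding, which grows with the colour domains.
Wallner and Wolf \cite{ww} use the skeleton instead, which does not depend on these domains.
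Under suitable conditions on deadlocks, a coloured net inherits the $ACTL^*$ properties of its skeleton.
If the skeleton violates a property, nothing follows, since guards may remove the offending behaviour.
This raises the question of what a skeleton does tell us about all the coloured nets above it.
We show that one can read off the skeleton whether these nets admit an \emph{exact} analysis.
The answer is sensitive to small changes, as the following example shows.

\begin{example}\label{ex:four}
We write a transition as a rule from the consumed to the produced tokens.
\begin{center}
\begin{tabular}{lll}
net & initial marking & transitions\\\hline
$S_1$ & $p$ & $p\to 2p$\\
$S_2$ & $0$ & $0\to 3x$, \quad $2x\to 0$\\
$S_3$ & $c+c'$ & $c\to c+x$, \quad $c'+x\to c'$\\
$S_4$ & $c$ & $c\to c+x$, \quad $c+x\to c$
\end{tabular}
\end{center}
In $S_4$, the colour of the token on $c$ can be a control state, and the colours on $x$ can name counters.
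So every vector addition system can be written as a coloured net with skeleton $S_4$.
In $S_3$, the producer can finish before the consumer starts, whatever the guards are.
So every coloured net with skeleton $S_3$ has a semilinear reachability set.
The first three nets differ when a property is to be verified for all sizes of a colour domain at once.
For $S_3$, this is undecidable even if guards only test equality.
For $S_2$, it is decidable with equality and undecidable with order.
For $S_1$, it is decidable with both.
\end{example}

We prove that every unbounded skeleton behaves like one of these four nets.
To this end, we introduce three decidable properties of place/transition nets, with
\[
\text{bounded}\ \Rightarrow\ \text{thin}\ \Rightarrow\ \text{unlinked}\ \Rightarrow\ \text{tame}.
\]
Table~\ref{tab} shows the resulting classification.
Its central part is the gap between NP and Ackermann.
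Roughly, a skeleton is \emph{wild}, i.e.\ not tame, if a fork and a join can occur again and again in a strongly connected subnet with an unbounded place.
The tame nets form the largest class of nets that have semilinear reachability sets and remain in the class when they are coloured and unfolded.

\begin{table}[h]
\centering
\begin{tabular}{l|lll}
skeleton & finite domains & all sizes, equality & all sizes, order\\\hline
bounded & in P & decidable & decidable\\
thin, unbounded ($S_1$) & NP-complete & decidable & decidable\\
unlinked, not thin ($S_2$) & NP-complete & decidable & undecidable\\
tame, linked ($S_3$) & NP-complete & undecidable & undecidable\\
wild ($S_4$) & Ackermann-complete & undecidable & undecidable
\end{tabular}
\caption{Reachability of a linear target for the coloured nets with a fixed skeleton.}
\label{tab}
\end{table}

The table rests on the following conventions.
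The skeleton and its initial marking are fixed.
A net with finite domains is given by its unfolding.
In the last two columns, tokens carry tuples whose length is part of the input, and guards have no successor function.
Finally, targets may distinguish finitely many classes of colours, while the propositions in \cite{ww} sum over all colours of a place.
Our upper bounds cover those propositions, but our lower bounds use the distinction.

Section~\ref{sec:related} discusses related work, and Section~\ref{sec:basic} fixes notation.
Section~\ref{sec:classes} defines the classes and states the main theorem.
Section~\ref{sec:finite} proves the dichotomy for finite domains.
Section~\ref{sec:proc} studies the processes of tame skeletons.
Sections~\ref{sec:ord} and~\ref{sec:eq} use this to treat ordered and unordered domains.

\section{Related work}\label{sec:related}

Skeleton-based analysis goes back to Vautherin \cite{vautherin}.
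Findlow \cite{findlow} characterizes the skeletons that preserve deadlocks, and \cite{ww} develops the approach into a model checking method.
These papers transfer the truth of a property from the skeleton to one coloured net.
We are not aware of an earlier classification of skeletons by the difficulty of their coloured nets.

Many classes of nets have semilinear reachability sets \cite{ls05}.
Examples are communication-free nets \cite{esparza} and reversal-bounded systems \cite{ibarra,fs}.
Our upper bound for tame skeletons is built from Esparza's theorem \cite{esparza} and its encoding in Presburger arithmetic \cite{vss}.
As in the work on detecting reversal-boundedness \cite{fs,demri}, we find our criterion in the coverability set.
Classifications along other parameters exist for affine updates \cite{br}, for target sets \cite{ssz}, and for communication topologies \cite{chs}.

Our nets with domains of unspecified size are a fragment of symmetric nets \cite{chiola}, and can be read as Petri nets with tuples of data.
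Without a restriction on the skeleton, the standard problems are undecidable for such nets \cite{lasota}.
A recent preprint \cite{shuffles} proves that reachability is undecidable even with one value per token.
Like our Lemma~\ref{lem:balance}, it forces values to be pairwise distinct.
For equality, we rely on a decidability result of Ghosh, Hofman and Lasota \cite{ghl}, whose undecidability proof for integer programming also encodes a path.
For order, we follow the pattern of Seese's theorem \cite{seese}: bounded treewidth gives decidability, as in \cite{mp}, and large grids give undecidability.

\section{Basic definitions}\label{sec:basic}

Let $S=[P,T,F,W,m_0]$ be a place/transition net (P/T net), with the usual firing rule.
For $t\in T$, we write $t^-(p)=W(p,t)$, $t^+(p)=W(t,p)$, and $\Delta(t)=t^+-t^-$.
A \emph{strong component} of a net is a strongly connected component of its graph.
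The \emph{Parikh vector} of a sequence counts the occurrences of each transition.
Semilinear sets are effectively the sets definable in Presburger arithmetic \cite{gs}.

We identify a uniform coloured net with its unfolding. Without loss of generality, all places have the same colour domain.

\begin{definition}[Colouring]
Let $D$ be a finite set of colours, and let $\mu:\Nat^{P\times D}\to\Nat^P$ sum over the colours.
A \emph{colouring} of $S$ is a P/T net $U$ with places $P\times D$ whose initial marking is mapped to $m_0$ by $\mu$.
Every transition $u$ of $U$ is a \emph{mode} of a transition $t\in T$, with $\mu(u^-)=t^-$ and $\mu(u^+)=t^+$.
A \emph{target} is a Boolean combination of linear inequalities with integer coefficients over $P\times D$.
The problem $\Reach(S)$ asks, given a colouring of $S$ and a target, whether some reachable marking satisfies the target.
\end{definition}

\begin{definition}[Parametric Colouring]
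An \emph{ordered colouring} of $S$ consists of a finite set $D$ of \emph{tags}, an arity $\kappa$, a guard for every transition, and a guard for the initial marking.
For a size $n$, the colours are the elements of $D\times\{1,\dots,n\}^\kappa$.
A guard is a Boolean combination of tests on tags and of comparisons $x=y$ and $x<y$ between values of the tokens involved.
The colouring is \emph{unordered} if $<$ does not occur.
The \emph{census} of a marking is the vector in $\Nat^{P\times D}$ that counts its tokens by place and tag.
The problems $\Reach_<(S)$ and $\Reach_=(S)$ ask, given an ordered resp.\ unordered colouring and a target, whether for some $n$ some reachable marking has a census that satisfies the target.
\end{definition}

Since runs are finite, we may as well take the values from $\Nat$.
We describe runs by their processes \cite{gr}.
Give every transition an \emph{input slot} for each token it consumes and an \emph{output slot} for each token it produces.
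Every slot belongs to a place.

\begin{definition}[Process]
A \emph{process} from a marking $m$ (by default $m_0$) is a finite acyclic directed multigraph.
It has an \emph{initial vertex} with one output slot per token of $m$.
Every other vertex is labelled with a transition and has the slots of that transition.
An edge leads from an output slot, its \emph{tail}, to an input slot of the same place, its \emph{head}.
Every input slot has exactly one edge, and every output slot has at most one.
An output slot without an edge is \emph{open}.
A \emph{coloured process} assigns colours to the slots such that the ends of each edge agree and every vertex shows a permitted mode resp.\ initial marking.
\end{definition}

The firing sequences are the topological orders of processes that begin with the initial vertex.
The open slots form the marking that is reached.
The same holds for coloured processes and the runs of a colouring.
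We let $d\geq 2$ bound the number of slots of a vertex in the processes from $m_0$.

Paths, cycles, components and treewidth of a process ignore directions, unless we say \emph{directed}.
Loops and pairs of parallel edges count as cycles.
We use three standard facts on treewidth.
Taking a minor does not increase it.
Adding a vertex or an edge increases it by at most one.
It is at most $k$ if the vertices can be ordered such that at most $k$ edges cross any point of the order.

\section{Classes of skeletons}\label{sec:classes}

\begin{definition}[Knot, Tame and Wild]
Let $K\subseteq P\cup T$.
A transition $t\in K$ is a \emph{fork} of $K$ if it produces at least two tokens in total on the places of $K$.
It is a \emph{join} of $K$ if it consumes at least two tokens in total from these places.
$K$ is a \emph{knot} if it induces a strongly connected subgraph and has a fork and a join.
A \emph{round} of $K$ is a sequence over $T$ in which every transition of $K$ occurs.

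$S$ is \emph{wild} if there are a knot $K$ and a place $p\in K$ such that, for every $n$, some reachable marking with at least $n$ tokens on $p$ enables a concatenation of $n$ rounds of $K$.
Otherwise, $S$ is \emph{tame}.
\end{definition}

For instance, $S$ is tame if all places on circuits are bounded. This includes acyclic nets and marked graphs.
$S$ is also tame if each strong component lacks either forks or joins.

\begin{definition}[Thin, Linked]
$S$ is \emph{thin} if the treewidth of its processes is bounded.
$S$ is \emph{linked} if, for every $n$ and every perfect matching of $\{1,\dots,2n\}$, some process contains
\begin{itemize}
\item a directed path through distinct vertices $v_1,\dots,v_{2n}$, in this order, and
\item pairwise edge-disjoint \emph{joining paths}, one between $v_i$ and $v_j$ for each matched pair $\{i,j\}$.
\end{itemize}
The joining paths may use edges of the directed path. If $S$ is not linked, it is \emph{unlinked}.
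\end{definition}

\begin{theorem}[Classification of Skeletons]\label{thm:main}
Every bounded net is thin, every thin net is unlinked, and every unlinked net is tame.
None of the converses holds, and all these properties are decidable.
For every P/T net $S$:
\begin{enumerate}
\item If $S$ is tame, all its colourings have semilinear reachability sets, and $\Reach(S)$ is in NP.
If $S$ is wild, some colouring has a non-semilinear reachability set, and $\Reach(S)$ is Ackermann-complete.
\item $\Reach_<(S)$ is decidable iff $S$ is thin.
\item $\Reach_=(S)$ is decidable iff $S$ is unlinked.
\end{enumerate}
\end{theorem}

The three items are proved in Sections~\ref{sec:finite}, \ref{sec:ord} and~\ref{sec:eq}, each with the decidability of its criterion.
A bounded net is thin, since the edges that cross a point of a topological order are tokens of one marking.
The other two implications are in Corollary~\ref{cor:final}.

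\begin{example}
The nets of Example~\ref{ex:four} refute the converses.
$S_1$ is unbounded, and its processes are trees.
The processes of $S_2$ contain a subdivision of every cubic graph, but no directed path with three vertices.
So $S_2$ is unlinked and not thin.
$S_3$ is tame, since $x$ lies on no circuit.
It is linked: produce $2n$ tokens, and consume matched tokens directly after each other.
$S_4$ is a knot as a whole, and it is wild.
\end{example}

We first settle the role of boundedness.
The next theorem also explains why we classify reachability and not all of $ACTL^*$.

\begin{theorem}[Bounded and Unbounded Skeletons]
Take the inequalities over $P\times D$ as atomic propositions.
If $S$ is bounded, $\Reach(S)$ is in P, and $ACTL^*$ model checking of its colourings is decidable.
If $S$ is unbounded, $\Reach(S)$ is NP-hard, and $ACTL^*$ model checking of its colourings is undecidable.
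\end{theorem}

\begin{proof}
A colouring of a fixed bounded net has polynomially many reachable markings.

Let $S$ be unbounded.
Take a colour \emph{blank} and any further colours.
All initial tokens are blank.
We permit all modes that consume only blank tokens and produce at most one other token.
There are processes in which arbitrarily many vertices have an open slot.
So the colouring can produce any finite sequence of non-blank colours, and these tokens stay forever.
With one colour per propositional variable, this reduces satisfiability to $\Reach(S)$.

Now let the colours be the edges of the control graph of a two-counter machine.
We assume that this graph has no loops, and that every successful zero test enters a state of its own.
For a state $q$, let $e_q$ count the tokens of edges that enter $q$, minus those of edges that leave $q$, plus $1$ if $q$ is initial.
The counter values are linear expressions as well.
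Let $\psi$ state that all these expressions are nonnegative and that, for every state $q$ entered by a zero test, $e_q\geq1$ implies that the tested counter is zero.
As long as $\psi$ holds, the produced colours form a computation.
So $\mathbf{A}(e_{\mathrm{halt}}\leq 0\ \mathbf{W}\ \neg\psi)$ holds iff the machine does not halt.
\end{proof}

\section{Finite colour domains}\label{sec:finite}

\subsection{Stages}

An \emph{$\omega$-marking} is a vector $M\in(\Nat\cup\{\omega\})^P$.
Transitions fire at $\omega$-markings with $\omega\pm k=\omega$.
$M$ is \emph{coverable} if every marking $m\leq M$ lies below a reachable marking.
Firing preserves coverability.
By Karp and Miller \cite{km}, the maximal coverable $\omega$-markings form a finite computable set, and every coverable $\omega$-marking lies below one of them.
We simply call them \emph{maximal}, and we let $b\geq1$ bound their finite entries.

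\begin{definition}[Stage]
Consider the graph whose vertices are the maximal $\omega$-markings and whose edges are the firings $M\xrightarrow{t}M'$ between them.
A \emph{stage} $\G$ is a strongly connected component of this graph.
Its members have the entry $\omega$ on the same places, the \emph{$\omega$-places} of $\G$.
The other places are \emph{finite}.
The net $S_\G$ consists of all places of $S$ and the transitions that label edges within $\G$.
\end{definition}

\begin{lemma}[Maximality]\label{lem:max}
Let $M$ be maximal and $M\xrightarrow{\sigma}M'\geq M$.
Then $M'=M$, and all $\omega$-markings passed by $\sigma$ belong to the stage of $M$.
\end{lemma}

\begin{proof}
$M'$ is coverable, so $M'=M$.
Suppose that a passed $\omega$-marking lies strictly below a coverable one.
Firing the rest of $\sigma$ from the latter gives a coverable $\omega$-marking strictly above $M$, a contradiction.
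\end{proof}

\begin{lemma}[Runs Visit Few Stages]\label{lem:stages}
There is a computable number $L_0$ with the following property.
Let $m$ be reachable and $M\geq m$ maximal.
Every sequence enabled at $m$ splits into at most $L_0$ factors.
Each factor is a single transition, or labels a walk within a stage that starts above the current marking.
The $\omega$-places of $M$ are $\omega$-places of all these stages.
\end{lemma}

\begin{proof}
We accompany the run $m=m^0\xrightarrow{t_1}m^1\xrightarrow{t_2}\cdots$ with maximal $M^i\geq m^i$, starting at $M$.
Let $M^i$ be a maximal $\omega$-marking with $M^i\geq M^{i-1}+\Delta(t_i)$.
Call the step a jump if the two differ.
The vector $M^i-m^i$ has its entries in $\{0,\dots,b,\omega\}$.
It increases at a jump and is unchanged otherwise.
So there are at most $(b+1)|P|$ jumps.
Between jumps, the $M^i$ form a walk, which enters each stage at most once.
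\end{proof}

To \emph{sort} a sequence along a net means to fix a topological order of the strong components and to rearrange the sequence accordingly, keeping the order within each component.
This only requires swapping neighbours $t\,t'$ where no output place of $t$ is an input place of $t'$.
So sorting preserves enabledness and effect, and it turns a topological order of a process into another one.

\begin{lemma}[Criterion for Wildness]\label{lem:crit}
$S$ is wild iff, for some stage $\G$, some strong component of $S_\G$ is a knot that contains an $\omega$-place of $\G$.
\end{lemma}

\begin{proof}
Let $K$ be such a component, with $\omega$-place $p$.
A closed walk from $M\in\G$ through all edges of $\G$ is a round of $K$.
Its $n$-fold repetition is enabled at some marking $m\leq M$.
We can add $n$ spare tokens on $p$ and still find a reachable marking above.

Conversely, let $K$ and $p$ witness wildness, and apply Lemma~\ref{lem:stages} to $n>\max(b,2L_0)$ rounds.
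Since $n>b$, the place $p$ is an $\omega$-place throughout.
Since $n>2L_0$, some round lies inside a walk within a stage $\G$.
So $K$ is contained in a strong component of $S_\G$, which is then a knot too.
\end{proof}

\subsection{Tame skeletons}

Let $B=\max(1,b|P|)$.

\begin{definition}[Block]
A \emph{block} is a factor of a run that is a single transition, or consists of transitions of one strong component $K$ of some $S_\G$, where
\begin{enumerate}
\item[a)] $K$ has no join, or
\item[b)] $K$ has no fork, or
\item[c)] $K$ is a knot, and its places hold at most $B$ tokens in total throughout the factor.
\end{enumerate}
In case c), the block is \emph{narrow}.
The \emph{kind} of a block records the single transition, or $K$ and the case.
\end{definition}

A place that is both an output and an input of transitions of $K$ belongs to $K$.
So every place outside $K$ is only filled or only emptied during a block.

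\begin{lemma}[Normal Form]\label{lem:blocks}
Let $S$ be tame. There is a computable $L\geq1$ such that every process from a reachable marking has a topological order whose firing sequence splits into at most $L$ blocks.
\end{lemma}

\begin{proof}
Split any topological order by Lemma~\ref{lem:stages}.
Let a factor label a walk from $M$ to $M'$ in a stage $\G$, and sort it along $S_\G$.
We obtain one part per strong component $K$.
If $K$ lacks forks or joins, this part is a block.
Otherwise, all places of $K$ are finite by Lemma~\ref{lem:crit}.
The sorted factor still leads from $M$ to $M'$, and it can be continued back to $M$.
By Lemma~\ref{lem:max}, it stays within $\G$.
So the places of $K$ hold at most $b$ tokens each, and the part is a narrow block.
\end{proof}

This lemma concerns processes and not only sequences, so it applies to all colourings at once.
We describe the blocks with the following known result.

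\begin{lemma}[Communication-Free Nets \cite{esparza}]\label{lem:esparza}
Let every transition of a net consume exactly one token.
A vector $x\geq0$ of integers is the Parikh vector of a sequence enabled at $m$ iff $m+\sum_u x_u\Delta(u)\geq0$ and the input place of every $u$ with $x_u>0$ can be reached from a place marked at $m$ by a directed path that uses only transitions $u'$ with $x_{u'}>0$.
\end{lemma}

With one distance variable per place, this condition becomes an existential Presburger formula of polynomial size \cite{vss}.

\begin{lemma}[Formula for a Block]\label{lem:formula}
Fix $S$ and a kind of block.
For a colouring $U$, one can compute in polynomial time an existential Presburger formula $\beta(m,x,m')$ stating that a block of this kind, whose modes have Parikh vector $x$, leads from $m$ to $m'$ in $U$.
\end{lemma}

\begin{proof}
This is clear for a single transition.
Otherwise, we require $m'=m+\sum_u x_u\Delta(u)\geq0$.
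Then the places outside $K$ never disable a mode, as they are only filled or only emptied.
It remains to express enabledness in the restriction $U_K$ of $U$ to the places and modes over $K$.
If $K$ has no place, there is nothing to express.

In case a), every mode of $U_K$ consumes exactly one token, so Lemma~\ref{lem:esparza} applies.
In case b), we apply it to the reversed net, starting at $m'$.
In case c), the markings of $U_K$ with at most $B$ tokens form a finite automaton with at most $(|P||D|+1)^B$ states.
We view it as a net with one token, placed according to $m$, and apply Lemma~\ref{lem:esparza}.
Then $x_u$ is the sum of the counts of the edges labelled $u$.
\end{proof}

\begin{theorem}[Tame Skeletons]\label{thm:tame}
Fix a tame net $S$.
For a colouring $U$, one can compute in polynomial time an existential Presburger formula $\rho(m,m')$ that is equivalent to $m\xrightarrow{*}m'$ whenever $m$ is reachable in $U$.
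In particular, the reachability set of $U$ is semilinear, and $\Reach(S)$ is in NP.
\end{theorem}

\begin{proof}
Take the disjunction of $m=m'$ and the formulas $\exists x\,\beta(m,x,m')$ for all kinds, and compose it $L$ times.
Every solution describes a run.
If $m$ is reachable in $U$, then $\mu(m)$ is reachable in $S$, so Lemma~\ref{lem:blocks} shows that all runs from $m$ are covered.
Satisfiability of existential Presburger formulas is in NP.
\end{proof}

Thus liveness, reversibility and equality of reachability sets are Presburger sentences for the colourings of a tame skeleton.
Moreover, for a fixed tame skeleton it is in coNP whether a colouring is deadlock-free, and whether all its reachable deadlocks are dead in the skeleton.
Under either condition, the abstraction of \cite{ww} is sound for $ACTL^*$.

\subsection{Wild skeletons}

Let $S$ be wild, and fix a stage $\G$ and a strong component $K$ as in Lemma~\ref{lem:crit}.
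We want to move individual tokens through $K$.
This is easy on $\omega$-places, where other tokens are in ample supply.
On a finite place, the token may be needed by a transition that we have to fire for another purpose.
The next two lemmas use maximality to overcome this.

Let $S^{\mathrm{fin}}_\G$ be $S_\G$ without the $\omega$-places.
A \emph{controller} is a strong component of $S^{\mathrm{fin}}_\G$ that contains a place.

\begin{lemma}[Controllers are Isolated]\label{lem:isolated}
If a transition $t$ of $S_\G$ is adjacent to a finite place $r$, then $t$ belongs to the controller of $r$.
\end{lemma}

\begin{proof}
Suppose not.
Take a closed walk in $\G$ with at least $b+1$ occurrences of $t$, and sort it along $S^{\mathrm{fin}}_\G$.
The $\omega$-places disable nothing, so by Lemma~\ref{lem:max} the result is again a closed walk in $\G$.
If $t$ produces on $r$, all its occurrences now precede all consumers of $r$.
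If $t$ consumes from $r$, they follow all producers on $r$.
In both cases, $r$ holds more than $b$ tokens at some point, a contradiction.
\end{proof}

A \emph{position} is a pair $(M,r)$ with $M\in\G$ and $0<M(r)<\omega$. It stands for a distinguished token on $r$.
Along an edge $M\xrightarrow{t}M'$ of $\G$, the token may \emph{stay}, reaching $(M',r)$, if $M(r)>t^-(r)$.
It may \emph{move} to a position $(M',r')$ if $t^-(r)>0$ and $t^+(r')>0$.

\begin{lemma}[Steering a Token]\label{lem:steer}
If $(M_1,r)$ and $(M_2,r)$ are positions, the second can be reached from the first.
\end{lemma}

\begin{proof}
For $M\in\G$, obtain $M^\circ$ from $M$ by emptying every finite place $s$ for which $(M,s)$ can be reached from $(M_1,r)$.
Call an edge $M\xrightarrow{t}N$ of $\G$ \emph{free} if $t$ is enabled at $M^\circ$.
We claim that
\begin{equation}\label{eq:free}
N^\circ\leq M^\circ+\Delta(t)\ \text{ for a free edge},\qquad N^\circ\leq M^\circ\ \text{ otherwise}.
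\end{equation}
It suffices to consider a finite place $s$ with $N^\circ(s)>0$. Then $(N,s)$ cannot be reached.
Let the edge be free. If $(M,s)$ could be reached, we would have $t^-(s)=0$, and the token could stay.
So $M^\circ(s)=M(s)$, which gives the claim.
If the edge is not free, the token can be consumed by $t$, and hence $t^+(s)=0$.
Then $M(s)-t^-(s)=N(s)>0$, so a token on $s$ could stay.
Again $M^\circ(s)=M(s)\geq N(s)$.

Consider a closed walk from $M$ in $\G$.
By \eqref{eq:free}, the transitions on its free edges form a sequence that is enabled at $M^\circ\leq M$ and has a nonnegative effect on the finite places.
This effect is nonzero if one of the inequalities used is strict, and Lemma~\ref{lem:max} excludes that.
Every edge of $\G$ lies on a closed walk, so \eqref{eq:free} always holds with equality.

Hence the free edges of walks from $M_1$ to $M_2$ and back give runs $M_1^\circ\xrightarrow{\sigma}M_2^\circ\xrightarrow{\sigma'}M_1^\circ$.
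Fire $\sigma\sigma'$ at $M_1$.
By Lemma~\ref{lem:max}, its prefix $M_1\xrightarrow{\sigma}M_3$ is a walk in $\G$.
By induction along $\sigma$, the equalities show that all edges of this walk are free and that $M_3^\circ=M_2^\circ$.
Now $M_3(r)-M_3^\circ(r)=M_1(r)-M_1^\circ(r)>0$.
So $r$ is emptied in $M_3^\circ$, and $M_2^\circ(r)=0$.
As $M_2(r)>0$, the position $(M_2,r)$ can be reached.
\end{proof}

A single distinguished token in a controller $Z$ therefore has two abilities.
\begin{itemize}
\item It can \emph{wait} in $Z$ along any walk in $\G$. Indeed, a transition that consumes it belongs to $Z$ by Lemma~\ref{lem:isolated}, and so has an output place in $Z$.
\item It can be \emph{delivered} to any transition of $Z$. Follow a directed path in $Z$ to that transition. Before each transition $t$ on the path, use Lemma~\ref{lem:steer} to reach the source of an edge of $\G$ labelled $t$.
\end{itemize}

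A \emph{vector addition system with states} (VASS) $V$ has states $Q$, counters $1,\dots,k$ over $\Nat$, and rules that change the state and increment or decrement one counter by one. It starts in $(q_0,\mathbf 0)$.

\begin{theorem}[Wild Skeletons are Universal]\label{thm:wild}
Fix a wild net $S$.
For every VASS $V$, one can compute in polynomial time a colouring $U_V$ of $S$ with colours $Q\uplus\{1,\dots,k\}\uplus\{\text{blank}\}$ and the following property.
A configuration $(q,v)$ is reachable in $V$ iff $U_V$ reaches a marking whose non-blank tokens are one token of colour $q$ and $v_i$ tokens of each colour $i$.
\end{theorem}

\begin{proof}
All initial tokens are blank.
We permit every mode whose non-blank inputs and outputs have one of the forms
\[
0\to0,\qquad c\to c,\qquad 0\to q_0,\qquad q\to q'+i,\qquad q+i\to q'.
\]
Here $c$ is any non-blank colour, and the last two forms correspond to the rules of $V$.
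The number of \emph{control tokens}, those with a colour in $Q$, never decreases.
If it is one at the end, the form $0\to q_0$ has been used exactly once, and the numbers of non-blank tokens have followed a run of $V$.

Conversely, we simulate a run of $V$ along a finite walk in $\G$.
Such a walk can be executed from a reachable marking with sufficiently many tokens on the $\omega$-places, and we reach this marking with blank modes.
So we may assume an unlimited supply of blank tokens on the $\omega$-places.
A non-blank token can rest on such a place as long as we wish.
It can be handed to any consuming transition $t$ of $S_\G$ by walking to an edge labelled $t$.

\emph{Case 1: all places of $K$ are $\omega$-places.}
Then non-blank tokens can be moved independently along the directed paths of $K$.
Create the control token on a place of $K$.
For an increment, move it to a fork, which puts it and the new counter token on places of $K$.
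For a decrement, move it and a counter token to a join, which returns the control token to a place of $K$.

\emph{Case 2: $K$ contains a finite place.}
Then $K$ contains its controller $Z$, and $K\neq Z$.
So $K$ contains a directed walk $f,p,\dots,p',j$ with $f,j\in Z$ and a nonempty interior outside $Z$.
By Lemma~\ref{lem:isolated}, $f$ and $j$ are transitions, and $p$ and $p'$ are $\omega$-places, possibly the same.
We create the control token in $Z$ and keep it there. Counter tokens are stored on $p'$.

For a decrement, deliver the control token to $j$, which also takes the counter token from $p'$.
For an increment, deliver it to $f$, which puts the new counter token on $p$.
Then move this counter token along the walk to $p'$, while the control token waits.
The counter token may pass through other controllers.
It is the only non-blank token there, so it can always be delivered to the next transition of the walk.
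No transition needs both tokens, since controllers are isolated.
\end{proof}

\begin{corollary}[Wild Skeletons]\label{cor:wild}
If $S$ is wild, then $\Reach(S)$ is Ackermann-complete, some colouring of $S$ has a non-semilinear reachability set, and $S$ is linked.
\end{corollary}

\begin{proof}
VASS reachability is Ackermann-hard \cite{co,leroux}.
The upper bound is \cite{ls19}, after the usual reduction of a semilinear target to a single marking.
Some VASS has a non-semilinear reachability set \cite{hp}, and Theorem~\ref{thm:wild} defines this set from that of $U_V$ in Presburger arithmetic.

For a matching of $\{1,\dots,2n\}$, let $V$ increment the counters $1,\dots,2n$ in order, and then decrement matched counters directly after each other.
In a coloured process of this run, the control token traces a directed path. Let $v_i$ be the increment of $i$.
A matched pair is joined by the traces of its two counter tokens and the trace of the control token between the two decrements.
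These connections are edge-disjoint.
\end{proof}

\subsection{Checking tameness}

\begin{theorem}[Complexity of the Criterion]\label{thm:check}
Deciding whether a given P/T net is tame is EXPSPACE-complete.
\end{theorem}

\begin{proof}
We go through all knots $K$ and places $p\in K$, and build a VASS with two extra counters.
It first simulates $S$.
It then moves any number of tokens from $p$ to the first extra counter.
Finally it simulates $S$ again, while its state awaits the transitions of $K$ in a fixed cyclic order.
The second extra counter counts the completed tours.
Every tour is a round, and any $|K|$ rounds complete a tour.
So $S$ is wild iff, for some $K$ and $p$, the two counters can be arbitrarily large at the same time.
The spare tokens needed for ``only if'' are provided by the proof of Lemma~\ref{lem:crit}.
Simultaneous unboundedness of counters is in EXPSPACE, also for updates written in binary \cite{demri}.

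For hardness, add a transition $2p\to2p$ for every place $p$ of a given net.
The result is bounded if the net is bounded, and wild otherwise.
Boundedness is EXPSPACE-hard \cite{lipton}.
\end{proof}

\section{Processes of tame skeletons}\label{sec:proc}

The remaining two borders lie inside the tame nets.
In this section, $S$ is tame, and we prepare the tools for locating them.

\begin{definition}[Layered Process, Rewiring]
A \emph{layered process} is a process together with a division into at most $L$ blocks of given kinds, as in Lemma~\ref{lem:blocks}.
The \emph{level} of a vertex is the number of its block, and the initial vertex alone has level $0$.
An edge is \emph{inner} if its ends have the same level, and \emph{outer} otherwise.
The \emph{type} of an outer edge consists of its place and the levels of its ends.
A \emph{rewiring} permutes the heads among outer edges of the same type.
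\end{definition}

A rewiring yields a layered process with the same firing sequence.
We let $\tau$ denote the number of possible types.

\begin{definition}[Sample, Core]
A \emph{sample} is a subgraph of a layered process in which every vertex of a narrow block has at most one incoming inner edge.
Its \emph{excess} is its number of edges minus its number of vertices.
A \emph{core} is a sample in which all vertices have degree at least two.
\end{definition}

Inner edges belong to places of the component $K$ of their block.
So within a block, either all vertices of a sample have at most one incoming inner edge, or all have at most one outgoing inner edge.
Hence the vertices and inner edges of a sample form a forest.
We call its components the \emph{trees} of the sample. Each is directed away from or towards a root.
The \emph{legs} of a tree are the ends of outer edges of the sample that lie in it.
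The excess equals the number of outer edges minus the number of trees.

\begin{lemma}[Effective Bounds]\label{lem:effective}
It is decidable whether the excess of samples is bounded, and whether the number of legs of trees in cores is bounded.
If a bound exists, one can be computed.
\end{lemma}

\begin{proof}
There are finitely many choices for the sequence of kinds, so fix one.
Annotate every vertex with its level and two bits, telling whether it is in the sample and whether it is \emph{selected}.
We build a colouring whose modes record this annotation.
The colour of a token records the annotation of its producer and whether it is an edge of the sample.
The finitely many choices at the initial vertex are treated separately.

By restricting the modes, and by requiring that no token of the sample remains at the end, we express that the annotation describes a sample resp.\ a core, and that the selected vertices form a union of its trees.
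Compose the formulas of Lemma~\ref{lem:formula}, using only modes of level $i$ in block $i$.
This defines the Parikh vectors of the annotated layered processes.
The excess is a linear function of this vector, and so are the numbers of selected vertices, of inner edges of the sample between them, and of their legs.
Exactly one tree is selected iff the selected vertices outnumber those edges by one.
So both sets of values are effectively definable in Presburger arithmetic.
\end{proof}

A \emph{full sample} of a layered process contains all vertices and edges, except that a vertex of a narrow block with several incoming inner edges keeps only one of them.
The root of a tree in a narrow block then consumes a token that lay on $K$ when the block began.
So a full sample has at most $LB$ trees in narrow blocks. We call them \emph{narrow trees}.

\begin{lemma}[Cutting a Process]\label{lem:cut}
Let $H$ be a full sample of a layered process $G$, and let $X$ be a set of outer edges.
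Every component of $G-X$ is spanned by at most $LB$ components of $H-X$.
If $H-X$ is a forest, $G-X$ has treewidth at most $k_0=(L+1)B$.
\end{lemma}

\begin{proof}
The edges missing from $H$ have both ends in narrow trees, which gives the first claim.
If $H-X$ is a forest, we can disconnect the narrow trees from each other in it by deleting fewer than $LB$ edges outside these trees.
Delete the same edges from $G-X$.
Every remaining edge that is not an inner edge of a narrow block has a side without narrow trees in the forest, so it is a bridge.
A narrow block has treewidth at most $B$, as at most $B$ of its inner edges cross any point of its order.
So the remaining graph has treewidth at most $B$.
Restoring the deleted edges adds at most $LB$.
\end{proof}

\section{Ordered colour domains}\label{sec:ord}

\subsection{The border of decidability}

\begin{lemma}[Parikh's Theorem for Graphs \cite{ce}]\label{lem:parikh}
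Given $k$ and a sentence of monadic second-order logic (MSO) over finite graphs with vertex and edge labels, the vectors that count the vertex labels in its models of treewidth at most $k$ form an effectively semilinear set.
\end{lemma}

\begin{theorem}[Thin Skeletons]\label{thm:thin}
If $S$ is thin, the reachable censuses of an ordered colouring, taken over all sizes, form an effectively semilinear set.
Hence $\Reach_<(S)$ is decidable, and $S$ is tame.
\end{theorem}

\begin{proof}
Label every vertex of a coloured process with its transition (or as initial), its open slots, the tags on its slots, and the order pattern of the values on its slots.
Label every edge with the two slots it connects.
There are finitely many labels, and the census is a linear function of their numbers.

A labelled graph arises in this way iff it is a process, the labels satisfy the guards, tags agree along edges, and the constraints on the values are solvable.
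These constraints are the order patterns and the equalities along edges.
They are solvable iff they contain no cyclic chain of inequalities with a strict member.
A vertex has boundedly many values, so all this is expressible in MSO, and Lemma~\ref{lem:parikh} applies.

Ordinary colourings are the case $\kappa=0$. So $S$ is tame by Corollary~\ref{cor:wild}.
\end{proof}

For the converse, we cannot prescribe the directions of the edges in a large grid.
We therefore use an encoding by linear equations, in which information can also be sent against an edge.
We reduce from Post's correspondence problem (PCP) with nonempty words, and call the words of a pair its \emph{upper} and \emph{lower} word.

\begin{theorem}[Skeletons that are not Thin]\label{thm:thick}
If $S$ is not thin, $\Reach_<(S)$ is undecidable.
\end{theorem}

\begin{proof}
A \emph{fact} is an expression $\pos(x,y)$, $a(x,y)$ or $\bar a(x,y)$, for a letter $a$ and $x,y\in\Nat$.
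We consider integer combinations of facts. The \emph{norm} is the sum of the absolute values of the coefficients.
A \emph{domino} is a combination
\[
\pos(x_r,y_s)-\pos(x_0,y_0)+\sum_{i=1}^{r}a_i(x_{i-1},x_i)-\sum_{j=1}^{s}\bar b_j(y_{j-1},y_j),
\]
where $(a_1\cdots a_r,\,b_1\cdots b_s)$ is a pair of the instance, $x_0<\dots<x_r$, and $y_0<\dots<y_s$.
A \emph{brick} is a domino or a combination $\bar a(x,y)-a(x,y)$.
A \emph{goal} is a combination $\pos(z',z')-\pos(z,z)$ with $z<z'$.

The instance is solvable iff some goal is a sum of bricks.
From a solution we get such a sum by numbering the positions of the word.
Conversely, the dominoes of such a sum form a unit flow from $(z,z)$ to $(z',z')$ in an acyclic graph, and hence a single path.
Ignoring bars, their upper and lower letter facts form the same multiset.
Sorted by the first argument, this multiset spells both the upper and the lower word.

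Let $h\geq2$ bound the norm of bricks.
The colours represent the combinations of norm at most $2h+2$: the tag lists the symbols and signs, and the values are the arguments.
There is a tag \emph{empty} for $0$, and an extra tag \emph{goal}, for which the guards enforce that the token represents a goal.
Every guard, including the initial one, requires that the outputs minus the inputs sum to $0$ or to a brick.
No facts cancel inside a brick, so this depends only on the tags and the order pattern of the values present.
The target requires one token with tag \emph{goal}, and tag \emph{empty} on all others.
If it is reached, summing over all vertices of the process writes a goal as a sum of bricks.

Conversely, let $g=\beta_1+\dots+\beta_{\ell-1}$ be such a sum, and put $\beta_\ell=-g$.
Take a component of very large treewidth in some process, and delete from it a vertex without outgoing edges.
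This vertex is not the initial one, so we obtain a process.
It has a component of large treewidth with an open slot.
By the grid theorem \cite{rs}, every graph of sufficiently large treewidth has an $\ell\times\ell$ grid as a minor.
So the component contains pairwise disjoint connected subgraphs $R_1,\dots,R_\ell$ and pairwise disjoint connected subgraphs $C_1,\dots,C_\ell$ such that every $R_i$ meets every $C_j$.
Choose $v_i\in R_i\cap C_i$.

To \emph{send} a combination along a path, add it to the edges traversed forwards and subtract it from those traversed backwards.
Since $\sum_i\beta_i=0$, we can match the positive occurrences of facts with the negative ones.
For a fact matched from $\beta_i$ to $\beta_j$, send it from $v_i$ through $R_i$ to a vertex of $C_j$, and then through $C_j$ to $v_j$.
Now outputs minus inputs is $\beta_i$ at $v_i$ and $0$ elsewhere.
An edge lies in at most one $R_i$ and one $C_j$, so it carries norm at most $2h$.
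Finally, send $g$ from $v_\ell$ into the open slot.
The result is a coloured process that satisfies the target.
\end{proof}

\subsection{Checking thinness}

\begin{theorem}[Criterion for Thinness]\label{thm:thincheck}
$S$ is thin iff it is tame and the excess of its samples is bounded.
In particular, thinness is decidable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:thin}, we may assume that $S$ is tame.
Decidability then follows from the equivalence, Theorem~\ref{thm:check} and Lemma~\ref{lem:effective}.

Let the excess be at most $c\geq0$, and let $H$ be a full sample of a layered process $G$.
Extend the inner edges of $H$ to a maximal spanning forest, and let $X$ be the remaining edges of $H$.
Every component of $H$ contains at most $c+1$ of them.
By Lemma~\ref{lem:cut}, $G$ has treewidth at most $k_0+LB(c+1)$.

Now let the excess be unbounded, and fix $k$.
We show that a sample of sufficiently large excess has a rewiring of treewidth greater than $k$.

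\emph{Step 1: bounding the degrees.}
Suppose a tree has at most two legs.
If an outer edge joins it to another tree, we treat that edge as inner from now on.
Otherwise, it forms a component of excess at most $0$, which we delete.
Neither operation decreases the excess, and eventually all trees have at least three legs.
Next, we delete inner edges as long as both resulting trees keep at least three legs.
Then every tree has at most $2d$ legs.
Indeed, in a tree with at least five legs, every edge now has exactly one side with at least three legs.
Orient it towards that side. At a sink of this orientation, each of the at most $d$ incident edges and legs accounts for at most two legs.

Contract the trees.
We obtain a multigraph with degrees between $3$ and $2d$, whose number $N$ of vertices grows with the excess.
Each of its rewirings is a minor of a rewiring of the sample.

\emph{Step 2: removing short cycles.}
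We use a switching argument in the style of Erd\H{o}s and Sachs \cite{es}.
Let $g=10d(k+1)$.
Let $R$ bound the number of edges with an end at distance at most $g$ from a given edge. It depends only on $d$ and $g$.
Choose a rewiring for which $(c_1,\dots,c_g)$ is lexicographically least, where $c_i$ is the number of cycles of length $i$.

Suppose that an edge $v\to v'$ lies on a cycle of length at most $g$, and that its type has more than $R$ edges.
Let $\ell$ be the least length of a cycle through it.
Take an edge $w\to w'$ of the same type at distance greater than $g$, and replace the two by $v\to w'$ and $w\to v'$.
A new cycle that contains an old path between $\{v,v'\}$ and $\{w,w'\}$ is longer than $g$.
Any other new cycle contains both new edges and an old path between $v$ and $v'$ that avoids $v\to v'$.
Its length is at least $\ell+1$.
So $c_\ell$ has decreased and no earlier entry has increased, a contradiction.

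Delete the edges of all types with at most $R$ edges.
The remaining graph $J$ has no cycle of length at most $g$, and it has at least $1.5N-\tau R$ edges.

\emph{Step 3: counting edges.}
Suppose that $J$ has a rooted tree decomposition of width at most $k$.
Repeatedly pick a lowest node whose subtree covers more than $g$ vertices not yet discarded, put its bag into a set $Y$, and discard these vertices.
In the end, $|Y|\leq(k+1)N/g$.
The components of $J-Y$ have at most $g$ vertices, so they contain no cycles.
Hence $J$ has at most $N+2d|Y|\leq1.2N$ edges.
This is impossible for large $N$.
\end{proof}

\section{Unordered colour domains}\label{sec:eq}

The proof of Theorem~\ref{thm:thick} used the order to keep positions distinct.
With equality alone, this task needs a directed path, which is why the border moves from thin to unlinked.

\subsection{Linked skeletons}

\begin{definition}[Balance Automaton]
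A \emph{balance automaton} has finitely many states and finitely many registers over $\Nat$.
A step changes the state and the registers, and emits one signed fact $\pm a(x,y)$, with $a$ from a finite set.
Its guard tests equalities and disequalities between $x$, $y$ and the old and new register values.
A run is \emph{accepting} if it leads from the initial state, with any register values, to the final state, and the emitted facts sum to zero.
\end{definition}

\begin{lemma}[Balance Automata]\label{lem:balance}
It is undecidable whether a balance automaton has an accepting run.
\end{lemma}

\begin{proof}
Given a PCP instance, the automaton stores a value $c_0$ and an upper and a lower position, both initially $c_0$.
It chooses one or more pairs in succession and processes their letters.
For a lower letter $a$, it moves the lower position from $y$ to any $y'$ and emits $-a(y,y')$.
For an upper letter $a$, it moves the upper position from $c$ to any $c'\neq c_0$. With a new symbol $f$, it emits, one fact per step,
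\begin{itemize}
\item the fact $a(c,c')$,
\item the \emph{demand} $f(c',c_0)-f(c',c)$, and
\item any number of \emph{transports} $f(z,c')-f(z,c)$ with $z\neq c'$.
\end{itemize}

If the instance is solvable, let both positions run through the same distinct values $c_0,\dots,c_n$.
In the move to $c_i$, emit the transports for $z=c_{i+1},\dots,c_n$.
Then all facts cancel.

Conversely, let $c_0,\dots,c_n$ be the upper positions in an accepting run.
Suppose they are not distinct, and let $j$ be least such that $z=c_j$ occurs again later.
Then $j\geq1$, and the values in $X=\{c_0,\dots,c_{j-1}\}$ occur only once.
Add up the coefficients of the facts $f(z,x)$ with $x\in X$.
The only move between $X$ and its complement is that from $c_{j-1}$ to $z$, and it cannot transport $z$.
So the transports contribute $0$.
The demand of the first visit to $z$ contributes $0$, and that of every later visit contributes $1$.
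The sum is positive, a contradiction.

Thus the upper letter facts form a simple path from $c_0$.
The lower position starts at $c_0$ and traverses exactly the same labelled edges.
So the upper and the lower word agree.
\end{proof}

\begin{theorem}[Linked Skeletons]\label{thm:linked}
If $S$ is linked, $\Reach_=(S)$ is undecidable.
\end{theorem}

\begin{proof}
Given a balance automaton, let every token carry at most one of its configurations and at most one signed fact.
A vertex may involve no configuration, or create one initial configuration, or pass one configuration from an input to an output.
In the last case, it may perform a step.
The facts on the outputs minus those on the inputs must equal the emitted fact, or $0$ if there is no step.
These conditions are guards of an unordered colouring.
The target requires that exactly one token carries a configuration, that its state is final, and that no token carries a fact.
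Configurations never disappear, so a process that reaches the target contains a single run, and its facts sum to zero.

Conversely, take an accepting run, which we may assume to be nonempty.
Its steps can be matched into pairs that cancel.
Place $d+2$ copies of this matching side by side, and take a process as in the definition of linked.
Extend the directed path to a vertex without outgoing edges, and delete that vertex.
The path now ends in an open slot.
At most $d$ joining paths are destroyed, so some copy other than the first is intact.
Create the initial configuration at $v_1$, carry it along the path, and perform the steps at the vertices of the intact copy.
Send each fact along its joining path, from the positive to the negative occurrence, as in the proof of Theorem~\ref{thm:thick}.
This reaches the target.
\end{proof}

\begin{lemma}[Many Legs]\label{lem:legs}
Let $S$ be tame. If trees in cores can have arbitrarily many legs, then $S$ is linked.
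\end{lemma}

\begin{proof}
Consider a tree in a core $H$.
If every path from its root to a leaf has at most $s$ vertices of degree at least three in $H$, the tree has at most $d^{s+1}$ legs.
So we find a core $H$ and a directed path $Q$ of inner edges with arbitrarily many \emph{anchors}.
An anchor is a vertex of $Q$ that is incident with an edge of $H$ outside $Q$.

Remove the edges of $Q$ from $H$.
In a component with exactly one anchor, all other vertices have degree at least two.
So it contains a cycle, and this cycle contains an outer edge.
If two such components have such edges of the same type, exchanging their heads merges the components.
After repeating this, at most $\tau$ anchors are alone in their components.

In a connected graph, any even set of vertices can be paired by edge-disjoint paths: take a pairing of least total length.
Hence we obtain arbitrarily many edge-disjoint paths that avoid the edges of $Q$ and have pairwise distinct ends on $Q$.
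Each contains an outer edge, since the inner edges of $H$ form a forest.
For any $n$, we can therefore choose $2n$ of these paths and one outer edge on each, all of the same type.

Removing the chosen edge splits each path into a tail half and a head half.
Let $v_1,\dots,v_{2n}$ be the anchors at which the tail halves end, in their order on $Q$.
Define $w_1,\dots,w_{2n}$ likewise for the head halves.
Given a matching with $j$-th pair $\{i,i'\}$, rewire the chosen edges such that the halves at $v_i$ and $v_{i'}$ continue with the halves at $w_{2j-1}$ and $w_{2j}$.
Together with the part of $Q$ between $w_{2j-1}$ and $w_{2j}$, this connects $v_i$ with $v_{i'}$.
The connections are edge-disjoint, and $Q$ is unchanged.
\end{proof}

\subsection{Unlinked skeletons}

For decidability, we cut processes into pieces with small interfaces.
Reassembling the pieces is then a matter of linear equations.
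A system of linear equations is \emph{orbit-finite} if permutations of $\Nat$ act on its unknowns and equations, each of which involves finitely many values, the system is invariant under this action, and there are finitely many orbits.

\begin{lemma}[Orbit-Finite Equations {\cite[Theorem~20]{ghl}}]\label{lem:ghl}
It is decidable whether an orbit-finite system of linear equations with integer coefficients has a solution in $\Nat$ in which only finitely many unknowns are nonzero.
\end{lemma}

\begin{theorem}[Few Legs]\label{thm:few}
Let $S$ be tame, and let all trees in cores have at most $c$ legs. Then $\Reach_=(S)$ is decidable.
\end{theorem}

\begin{proof}
Fix an unordered colouring and a target.
A \emph{piece} is defined like a coloured process, with these changes:
\begin{itemize}
\item It need not contain an initial vertex, and its treewidth is at most $k_0$.
\item Its vertices have levels in $\{0,\dots,L\}$ that do not decrease along edges.
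\item At most $LBc$ slots are declared \emph{ports}. Ports have no edge and do not count as open.
\item Every port has a type $(p,i,j)$ with $0\leq i<j\leq L$. Here $p$ is its place, and its vertex has level $i$ for an output port and level $j$ for an input port.
\end{itemize}
The census of a piece counts its open slots and, in an extra coordinate, its initial vertices.
Its \emph{boundary} is the formal sum of its output ports minus its input ports, where a port is recorded by its type and colour.

\emph{Claim.} The reachable censuses are the total censuses of the finite multisets of pieces that have exactly one initial vertex and whose boundaries sum to zero.

In such a multiset, we can connect the output ports bijectively to input ports of the same type and colour.
The new edges increase the level, so no directed cycle arises, and we obtain a coloured process.

Conversely, take a coloured process $G$, a layering, and a full sample $H$.
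Repeatedly deleting vertices of degree at most one from $H$ leaves a core $H'$, possibly empty, which contains all cycles of $H$.
Let $X$ be the set of outer edges of $H'$. Then $H-X$ is a forest.
Every deleted part of $H$ is attached to at most one vertex of $H'$.
So a component of $H-X$ contains at most one tree of $H'$, and hence at most $c$ ends of edges in $X$.
By Lemma~\ref{lem:cut}, the components of $G-X$ are pieces, with these ends as ports.
This proves the claim.

The formal sums of at most $LBc$ signed ports fall into finitely many orbits $O_1,\dots,O_s$ under permutations of $\Nat$.
Let $\Lambda_i$ be the set of censuses of pieces with boundary in $O_i$.
Guards are invariant under permutations, so every census in $\Lambda_i$ occurs with every boundary in $O_i$.

The set $\Lambda_i$ is effectively semilinear, by the argument for Theorem~\ref{thm:thin}.
The labels now also record levels and numbered ports, and they contain equality patterns in place of order patterns.
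The orbit of the boundary is determined by the directions, types and tags of the ports and by the equality pattern of their values.
We go through the finitely many choices for these data, and add this pattern to the constraints.
The constraints are solvable iff no chain of equalities connects the two sides of a disequality, which is expressible in MSO.

Let $Y$ be the set of all $y\in\Nat^s$ such that some sum with $y(i)$ summands from each $\Lambda_i$ has one initial vertex and satisfies the target.
Semilinear sets are effectively closed under generating a submonoid, intersection and projection, so $Y$ is effectively semilinear.
For each of its linear subsets $y_0+\Nat y_1+\dots+\Nat y_r$, consider the system
\[
\sum_{\beta}x_\beta\cdot\beta=0,\qquad\qquad
\sum_{\beta\in O_i}x_\beta=y_0(i)+\sum_{j=1}^r\lambda_j\,y_j(i)\quad(1\leq i\leq s).
\]
Its unknowns are $\lambda_1,\dots,\lambda_r$ and one $x_\beta$ for each $\beta\in O_1\cup\dots\cup O_s$.
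The first part stands for one equation per type and colour.
The system is orbit-finite.
By the claim, the target is reachable iff one of these systems has a solution as in Lemma~\ref{lem:ghl}.
\end{proof}

\begin{corollary}[Unlinked Skeletons]\label{cor:final}
The following are equivalent:
(a) $S$ is unlinked;
(b) $S$ is tame, and the number of legs of trees in cores is bounded;
(c) $\Reach_=(S)$ is decidable.
This property is decidable, and every thin net has it.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:wild} and Lemma~\ref{lem:legs} show that (a) implies (b).
Theorem~\ref{thm:few} shows that (b) implies (c), and Theorem~\ref{thm:linked} that (c) implies (a).
Property (b) is decidable by Theorem~\ref{thm:check} and Lemma~\ref{lem:effective}.
A thin net satisfies (c) by Theorem~\ref{thm:thin}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

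We classified all skeletons by the difficulty of reaching linear targets in their coloured nets.
For finite domains, there is no case between NP and Ackermann.
For domains of unspecified size, we located the border of decidability for equality and for order.
Each border can be checked on the skeleton, before any guard is inspected.
On its good side, there is an exact procedure for the reachability queries that skeleton abstraction leaves open.

Several questions remain.
Our constants come from the coverability set and can be very large, and we have not implemented the procedures.
The reduction in Theorem~\ref{thm:check} shows that recognizing thin and unlinked nets is EXPSPACE-hard, but we do not know the exact complexity.
Finally, our lower bounds use targets that distinguish colours and need not determine a single marking.
The classification for colour-blind targets, for a single target marking, and for deadlocks is open.

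\end{document}
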